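# Tight Conditional Bounds for Multiagent Path Finding with Communication Constraints on Trees and Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents has to cross a network in $\ell$ turns, without collisions, while staying connected through links of range $d$. Fioravantes, Knop, Křišťan, Melissinos and Opler used Courcelle's theorem to show that this problem is fixed-parameter tractable in $\ell$, $d$ and the treewidth $w$. We determine how far the running time can be improved for every fixed $d$.

We give an algorithm running in time $2^{O(w\ell\log(w\ell))}n^{O(1)}$. Unless $\mathsf{FPT}=\mathsf{W}[1]$, the exponent cannot be lowered to an effective $o(w\ell\log(w\ell))$, however the product $w\ell$ is split between $w\ge1$ and $\ell\ge4$. In particular, time $2^{o(\ell\log\ell)}n^{O(1)}$ is impossible on trees of maximum degree 9. These lower bounds also hold without the communication constraint. For anonymous agents we obtain the exponent $O(w\ell)$, which is optimal in the same sense for $w\ge5$ and $\ell\ge2$.

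## 1 Introduction

In Multiagent Path Finding (MAPF), agents placed on the vertices of a graph must reach their targets within $\ell$ turns without colliding. In the variant with communication constraints (MAPFCC), two agents are linked when their distance is at most $d$, and the links must connect the whole team after every turn. Such constraints model teams of robots that cannot afford to lose contact [16].

Fioravantes et al. [6] began the parameterized study of MAPFCC. They proved it $\mathsf{W}[1]$-hard in the number of agents and gave three algorithms. Two of them need few agents and a short range, one on graphs of bounded degree and one on trees. The third allows any number of agents and is parameterized by $\ell$, $d$ and the treewidth $w$. It applies Courcelle's theorem [2] to a time-expanded graph of treewidth $O(w\ell)$, so it comes with no useful bound on the running time. They ask how efficient their algorithms can be in practice, and they propose a study of the anonymous variant (AMAPFCC), in which any agent may take any target.

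Plain MAPF is also fixed-parameter tractable in $w+\ell$ [5]. It is NP-hard on trees [5, 7], even on subdivided stars of depth 3 [10]. Anonymous MAPF is solvable in polynomial time [17], but the communication constraint makes it NP-hard at makespan 2. This was shown for $d=1$ by Fekete et al. [4] and for larger ranges by Suzuki and Okumura [15]. The closest running-time lower bound is that of Lokshtanov, Marx and Saurabh [12], who exclude time $2^{o(w\log w)}n^{O(1)}$ for Disjoint Paths under the Exponential Time Hypothesis (ETH). We know of no earlier bound for these motion problems that is superexponential in the makespan, or that shows the product $w\ell$ to be necessary.

**Our Contributions.** We determine the exponent of the third algorithm of [6] up to a constant factor, for every fixed $d\ge1$. The table omits polynomial factors.

| Problem | Algorithm | Excluded unless $\mathsf{FPT}=\mathsf{W}[1]$ | Range of the lower bound |
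|---|---|---|---|
| MAPFCC, MAPF | $2^{O(w\ell\log(w\ell))}$ | $2^{o(w\ell\log(w\ell))}$ | $w\ge1$, $\ell\ge4$ |
| AMAPFCC | $2^{O(w\ell)}$ | $2^{o(w\ell)}$ | $w\ge5$, $\ell\ge2$ |

The lower bounds hold along every trade-off between $w$ and $\ell$ in the stated range (Corollary 2). They follow from two reductions (Theorems 1 and 2) and are matched by Theorem 3.

The main difficulty is the case of trees. At most $\ell$ agents cross an edge, and their order carries about $\ell\log\ell$ bits. We show how to copy such an order along an arbitrarily long tree in $O(\ell)$ turns, although no agent can travel far and the occupied vertices must form a subtree at all times. As a by-product, MAPFCC is NP-hard on trees of maximum degree 9 with $d=1$. Hence the number of agents cannot be removed from either of the first two algorithms of [6], unless $\mathsf{P}=\mathsf{NP}$.

We do not assume ETH, which a recent preprint claims to refute [14] (see [15]). Our reductions accept formulas with arbitrarily many clauses, so the weaker assumption $\mathsf{FPT}\ne\mathsf{W}[1]$ suffices. Molter [13] has recently based running-time lower bounds for other problems on this assumption.

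## 2 Preliminaries

We write $[p]=\{1,\dots,p\}$, take logarithms to base 2, and denote the size of an instance by $n$. Following [6], an instance $\langle G,A,s_0,t,d,\ell\rangle$ consists of a graph $G=(V,E)$, a nonempty set $A$ of agents, injective maps $s_0,t\colon A\to V$, a range $d\ge1$ and a makespan $\ell\ge1$.

A *schedule* is a sequence $s_0,s_1,\dots,s_\ell$ of injective maps $A\to V$ with $s_\ell=t$. In each turn every agent waits or crosses an edge, and no two agents swap along an edge. Shorter solutions are extended to $\ell$ turns by waiting. MAPF asks whether a schedule exists.

A set $W\subseteq V$ is *$d$-connected* if joining its pairs at distance at most $d$ in $G$ gives a connected graph. A schedule is *feasible* if $s_\tau(A)$ is $d$-connected for every $\tau\in[\ell]$. MAPFCC asks for a feasible schedule. In AMAPFCC the condition $s_\ell=t$ is relaxed to $s_\ell(A)=t(A)$.

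An instance $I$ *encodes* an instance $J$ of a decision problem if the following hold.

- If $J$ is a yes-instance, then $I$ has a schedule in which all the sets $s_\tau(A)$ are 1-connected.
- If $J$ is a no-instance, then $I$ has no schedule at all.

In that case $I$ is equivalent to $J$ for every range $d$, and also as an instance of MAPF.

**Observation 1.** *Agents cannot pass each other on a pendant path attached to a vertex $v$. Those that start on the path make their first visits to $v$ in order, nearest first. Those whose targets lie on the path make their last visits to $v$ in order, farthest target first.*

**Parameterized Complexity.** We refer to [3, 8] for the basic notions. As in [8], little-o is *effective*: $f=o(g)$ means that $f(x)\le g(x)/h(x)$ for large $x$, where $h$ is computable, nondecreasing and unbounded. Our CNF formulas have at least one clause and no empty clause. The next lemma is well known (see [8, Chapter 16]), and we include its proof.

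**Lemma 1.** *If satisfiability of CNF formulas $\varphi$ with $N$ variables can be decided in time $2^{o(N)}|\varphi|^{O(1)}$, then $\mathsf{FPT}=\mathsf{W}[1]$.*

*Proof.* To find a clique of size $k\ge2$ in a graph with $p\ge k$ vertices, name the vertices by words of $b=\lceil\log p\rceil$ bits and take $k$ blocks of $b$ variables. For every two blocks, and every two words that do not name adjacent vertices, add a clause forbidding these words in these blocks. The formula has polynomial size and $N=kb$. If $h(b)\ge k$, then $2^{N/h(N)}\le2^b$, and the assumed algorithm runs in polynomial time. Otherwise $p$ is bounded by a computable function of $k$. ∎

**Structural Parameters.** We use the standard notions of treewidth and of nice tree-decompositions with introduce-edge nodes [3]. Adding a vertex increases the treewidth by at most one. Subdividing edges and attaching pendant paths preserves any upper bound $w\ge2$ on it. Section 4 uses two published results.

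- **(K)** [11] Given a graph and an integer $b$, one can in time $2^{O(b)}n^{O(1)}$ find a tree-decomposition of width at most $2b+1$, or conclude that the treewidth exceeds $b$.
- **(R)** [1] Given a family $\mathcal P$ of partitions of a set $U$, one can in time $|\mathcal P|\,2^{O(|U|)}$ find a subfamily $\mathcal P'$ of size at most $2^{|U|}$ with the following property. For every partition $Q$ of $U$, if the join of $Q$ with some member of $\mathcal P$ has a single block, then so does its join with some member of $\mathcal P'$.

## 3 The Product is Unavoidable

Most of this section is devoted to the following theorem.

**Theorem 1.** *There is a constant $c_0$ with the following property. Given a CNF formula $\varphi$ with $N$ variables and integers $w\ge1$ and $\ell\ge4$ with $w\ell\log(w\ell)\ge c_0N$, one can construct, in time polynomial in $|\varphi|+w+\ell$, an instance of makespan $\ell$ and treewidth at most $w$ that encodes $\varphi$. For $w\le13$ its graph is a tree of maximum degree at most 9.*

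### 3.1 Formulas as Permutations

An instance of Permutation Hitting Set of *order* $q$ consists of nonempty sets $Z_1,\dots,Z_m\subseteq[q]\times[q]$. It asks for a permutation $\pi$ of $[q]$ such that every $Z_j$ contains a pair $(i,\pi(i))$. The problem comes from [12], as does the general plan of making one copy of the solution for each set and testing that set on its own copy. We need a direct reduction from formulas with any number of clauses.

**Lemma 2.** *Let $q=4^b$ with $b\ge1$, and let $\varphi$ be a CNF formula with at most $\frac14q\log q$ variables. An equivalent instance of Permutation Hitting Set of order $q$ can be computed in time polynomial in $|\varphi|+q$.*

*Proof.* Let $F$ be the field with $r=2^b$ elements. Identify $F$ with $\{0,1\}^b$, and the values of the permutation with the points of $F^2$. After adding unused variables, split the variables into $q/2$ blocks of size $b$. Give each block $i$ a slope $\mu_i\in F$, using every slope $r/2$ times.

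The value $(x,y)$ at position $i\le q/2$ assigns the word $y-\mu_ix$ to block $i$. Let $Z_j$ consist of the pairs $(i,\alpha)$ with $i\le q/2$ for which this word makes a literal of the $j$-th clause true. Every permutation now defines a truth assignment, and it hits $Z_j$ exactly when this assignment satisfies the $j$-th clause.

It remains to show that every assignment arises in this way. The values that give block $i$ its prescribed word form a line of slope $\mu_i$. A set of blocks with $s$ distinct slopes has at most $sr/2$ members. Lines of different slopes share one point, so the lines of these blocks cover at least $sr-\binom s2\ge sr/2$ points. By Hall's theorem the lines have distinct representatives, and these extend to a permutation. ∎

### 3.2 Trees

We first isolate a scheduling problem that trees can simulate. A *timetable* consists of the following.

- A tree $T$ with *levels* $\lambda\colon V(T)\to\{0,\dots,H\}$, and a set $O(v)\subseteq[L]$ of *open slots* for each vertex $v$.
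- A set of agents, each with a *route*. A route is a path in $T$, possibly a single vertex, along which the level rises by one at each step. Each vertex $v$ lies on at most $|O(v)|$ routes.
- Two partitions of the agents into ordered lists, the *entry queues* and the *exit queues*. The routes in an entry queue share their first vertex, and those in an exit queue share their last vertex. The queue is *located* at that vertex.

An assignment $\sigma$ of slots to the agents is *valid* if

1. $\sigma(a)\in O(v)$ for every vertex $v$ on the route of $a$,
2. agents whose routes share a vertex get different slots, and
3. $\sigma$ increases along every queue.

The *load* of a vertex is its degree in $T$ plus the number of queues located at it.

The simulation uses packed pendant paths and a vertex with no spare turn, as does Geft's reduction for subdivided stars [10]. Here we arrange that no vertex of $T$ has a spare turn. This rules out waiting in $T$ and keeps the team connected at the same time.

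**Lemma 3.** *Given a timetable and $\ell>L+H$, one can construct, in time polynomial in $\ell$ and the size of the timetable, an instance of makespan $\ell$ that encodes the existence of a valid assignment. Its graph is a tree whose maximum degree is at most the maximum load plus 4.*

*Proof.* If $v$ lies on $p<|O(v)|$ routes, add $|O(v)|-p$ agents whose route is the single vertex $v$. They form one entry queue and one exit queue, in the same order. A valid assignment extends to them by handing out the unused slots in increasing order. So we may assume that $v$ lies on exactly $|O(v)|$ routes, at the price of two more queues at $v$. Put
$$U(v)=\{\sigma+\lambda(v):\sigma\in O(v)\}\subseteq[\ell-1].$$

**The construction of $G$.** Start from $T$. Represent each queue of $p$ agents by a pendant path with $p$ new vertices, attached where the queue is located. The $j$-th agent of an entry queue starts at distance $j$ from the attachment vertex. The $j$-th agent of an exit queue has its target at distance $p+1-j$ from it.

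Give each $v\in V(T)$ a new neighbor $v'$ and *clock agents* $\kappa_{-1},\kappa_0,\dots,\kappa_\ell$. The agent $\kappa_{-1}$ starts at $v$, the agent $\kappa_0$ starts at $v'$, and $\kappa_1,\dots,\kappa_\ell$ form an entry queue at $v'$.

For $\tau<\ell$, call $\kappa_\tau$ a *blocker* if $\tau+1\notin U(v)$. In particular, $\kappa_{-1}$ and $\kappa_{\ell-1}$ are blockers. The target of $\kappa_{\ell-1}$ is $v$, and the target of $\kappa_\ell$ is $v'$. The other blockers form an exit queue at $v$, and the remaining clock agents form an exit queue at $v'$, both ordered by index. These queues are represented by pendant paths as above. The degree bound follows.

**The reduction.** Consider any schedule. The $\ell+1$ agents $\kappa_0,\dots,\kappa_\ell$ must all visit $v'$. The vertex $v$ must be visited by $\ell+1-|O(v)|$ blockers and by $|O(v)|$ agents of the timetable. There are only $\ell+1$ turns $0,\dots,\ell$, so each of these agents occupies the vertex in question in exactly one turn.

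By Observation 1, $\kappa_\tau$ is at $v'$ in turn $\tau$. A blocker $\kappa_\tau$ with $\tau\ge0$ must cross from $v'$ to $v$, so it is at $v$ in turn $\tau+1$. Hence the agents of the timetable visit $v$ only in turns from $U(v)$.

An agent $a$ of the timetable must cross every edge of its route forwards, and it occupies each vertex of the route only once. It therefore visits these vertices in consecutive turns. So there is an integer $\sigma(a)$ such that $a$ visits each $v$ on its route in turn $\sigma(a)+\lambda(v)$. Conditions (1) and (2) follow, and Observation 1 gives (3).

Conversely, let $\sigma$ be valid. Put $a$ on each vertex $v$ of its route in turn $\sigma(a)+\lambda(v)$. Put $\kappa_\tau$ on $v'$ in turn $\tau$ if $\tau\ge0$, and on $v$ in turn $\tau+1$ if it is a blocker. Then every $v$ and every $v'$ holds exactly one agent in every turn.

An entry queue advances by one step exactly when its foremost agent steps onto the attachment vertex. An exit queue advances by one step exactly when it receives an agent. Each queue is served in its prescribed order and is completed by turn $\ell$, so all agents reach their targets. No edge is used in both directions. The occupied part of each pendant path is an initial segment, so the occupied set is always connected. ∎

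We now copy a permutation along a timetable. A queue can only enforce an inequality between two slots. However, two permutations that are comparable at every position are equal.

**Lemma 4.** *Given an instance of Permutation Hitting Set of order $q\ge2$ and an integer $\ell\ge5q+6$, one can construct, in time polynomial in $q+m+\ell$, an instance of makespan $\ell$ that encodes it. Its graph is a tree of maximum degree at most 9.*

*Proof.* We build a timetable with $L=3q$, $H=2q+5$ and maximum load at most 5, and apply Lemma 3.

**The construction of $T$.** There are *stations* $0,\dots,2m$, whose *hubs* form a path $h_0h_1\cdots h_{2m}$. Station $j$ contains a path $c_{j,1}\cdots c_{j,q}h_j$ and, for each $i\in[q]$, a path $r_{j,i}\,y_{j,i}\,c_{j,i}$. An odd station also contains a path $h_jx_{j,1}\cdots x_{j,q}$ and a leaf $p_{j,i}$ attached to each $y_{j,i}$. The levels are as follows.

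| | $p_{j,i}$ | $r_{j,i}$ | $y_{j,i}$ | $c_{j,i}$ | $h_j$ | $x_{j,i}$ |
|---|---|---|---|---|---|---|
| $j$ odd | $i-1$ | $i-1$ | $i$ | $i+1$ | $q+2$ | $q+2+i$ |
| $j$ even | | $2q+6-i$ | $2q+5-i$ | $2q+4-i$ | $q+3$ | |

For odd $j=2e-1$, let $B_{j,i}=\{\alpha\in[q]:(i,\alpha)\notin Z_e\}$ and $O(p_{j,i})=B_{j,i}\cup\{3q\}$. The hubs of even stations have the open slots $[2q]$. All other vertices have the open slots $[3q]$.

There are four kinds of agents.

- For $j\in[2m]$ and $i\in[q]$, the *courier* $a_{j,i}$ follows the path between $r_{j-1,i}$ and $r_{j,i}$, from the odd station to the even one. It is *early* if $j$ is odd and *late* otherwise.
- For $0<j<2m$, there are $q-1$ *spacers* whose route is the single vertex $r_{j,i}$.
- For odd $j$, there are $|B_{j,i}|$ *probes* with route $p_{j,i}y_{j,i}$.
- For odd $j$, there is one *witness* whose route is the path from $y_{j,i}$ to $x_{j,i}$. It passes through $h_j$.

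For $0<j<2m$, one early and one late courier have $r_{j,i}$ as an endpoint. The *long queue* at $r_{j,i}$ lists the early courier, then the spacers, then the late courier. It is an entry queue for odd $j$ and an exit queue for even $j$. The spacers, in the same order, also form a queue of the opposite kind.

The probes starting at $p_{j,i}$ form one entry queue and one exit queue, in the same order. All remaining queues are singletons. No vertex lies on more routes than it has open slots. The largest load is at most 5, which is reached only at vertices $y_{j,i}$ with $j$ odd.

**The reduction.** Let $\sigma$ be valid. Every courier passes an even hub, so its slot is at most $2q$. It also lies in a long queue at its odd station. In a long queue, the slot of the late courier exceeds that of the early one by at least $q$. Hence early couriers have slots in $[q]$, and late couriers have slots in $\{q+1,\dots,2q\}$.

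Let $\pi_j(i)=\sigma(a_{j,i})$ for odd $j$, and $\pi_j(i)=\sigma(a_{j,i})-q$ for even $j$. The couriers $a_{j,1},\dots,a_{j,q}$ share $h_j$, so $\pi_j$ is a permutation. The long queues of station $j$ show that one of $\pi_j$ and $\pi_{j+1}$ is at least the other at every position. Their sums are equal, so they coincide. Thus all $\pi_j$ equal one permutation $\pi$.

Let $j=2e-1$. The $2q$ couriers through $h_j$ use all of $[2q]$. So the $q$ witnesses use all of $\{2q+1,\dots,3q\}$. Let the witness with slot $3q$ start at $y_{j,i}$. The probes through $y_{j,i}$ cannot use slot $3q$, so they use all of $B_{j,i}$. The early courier passes $y_{j,i}$ with slot $\pi(i)$. Hence $\pi(i)\notin B_{j,i}$, that is, $(i,\pi(i))\in Z_e$.

Conversely, let $\pi$ hit every set. Give $a_{j,i}$ the slot $\pi(i)$ if it is early and $\pi(i)+q$ if it is late. Give the spacers at $r_{j,i}$ the $q-1$ slots in between.

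For $j=2e-1$, choose $i^*$ with $(i^*,\pi(i^*))\in Z_e$. The witness at $y_{j,i^*}$ gets slot $3q$, and the probes there get the slots in $B_{j,i^*}$. The other witnesses get distinct slots in $\{2q+1,\dots,3q-1\}$. For $i\ne i^*$, the probes at $y_{j,i}$ get distinct slots from $(B_{j,i}\cup\{3q\})\setminus\{\pi(i)\}$, a set with at least $|B_{j,i}|$ elements. With the slots of spacers and probes handed out in increasing order, this assignment is valid. ∎

### 3.3 Wider Graphs

For larger treewidth, a value of the permutation is represented by a hub together with a turn.

**Lemma 5.** *Given an instance of Permutation Hitting Set of order $q\ge2$ and positive integers $g,K,\ell$ with $q\le gK$ and $\ell\ge3K+1$, one can construct, in time polynomial in $q+m+g+\ell$, an instance of makespan $\ell$ and treewidth at most $2g+12$ that encodes it.*

*Proof.* We first build a disjoint paths instance in a digraph $D$ with layers $0,\dots,\ell$, in which every arc leads to the next layer. Then we fold the layers together.

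**The construction of $D$.** For $\alpha\in[q]$, put $\theta(\alpha)=3\lceil\alpha/g\rceil-1$, so that $2\le\theta(\alpha)\le\ell-2$. For all $i,\alpha\in[q]$, create the paths
$$u_{j,i,\alpha}\to p_{j,\alpha}\to v_{j,i,\alpha}\quad(0\le j\le m),\qquad u_{j,i,\alpha}\to x_{j,i,\alpha}\to v_{j-1,i,\alpha}\quad(1\le j\le m),$$
with their middle vertices in layer $\theta(\alpha)$. We call the paths of the second kind *lanes*.

Each *main agent* has its own source in layer 0 and its own sink in layer $\ell$. It also has a set of *entrances* and a set of *exits*. Private directed paths, with new internal vertices, lead from its source to each entrance and from each exit to its sink. The main agents are the following.

- For $0\le j\le m$ and $i\in[q]$, the *courier* $a_{j,i}$ has the entrances $u_{j,i,\alpha}$ and the exits $v_{j,i,\alpha}$, for all $\alpha$.
- For $j\in[m]$, $i\in[q]$ and $\alpha\in[q-1]$, the *filler* $f_{j,i,\alpha}$ has the entrances $u_{j,i,\alpha},u_{j,i,\alpha+1}$ and the exits $v_{j-1,i,\alpha},v_{j-1,i,\alpha+1}$.
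- For $j\in[m]$, the *tester* $j$ has $\{x_{j,i,\alpha}:(i,\alpha)\in Z_j\}$ as its set of entrances and as its set of exits.

As in the gadgets of [12], a choice is recorded by the one lane that stays free.

**Claim 1.** *The main agents have vertex-disjoint paths in $D$ if and only if some permutation hits every $Z_j$.*

*Proof of the claim.* Between its private paths, $a_{j,i}$ can only use $u_{j,i,\alpha}p_{j,\alpha}v_{j,i,\alpha}$ for some $\alpha=\pi_j(i)$. A filler can only use one of its two lanes, and a tester can only use a single vertex $x_{j,i,\alpha}$.

Suppose the paths are disjoint. The vertices $p_{j,\alpha}$ force $\pi_j$ to be a permutation. For fixed $j$ and $i$, the fillers occupy $q-1$ of the $q$ lanes, and they avoid the lanes with indices $\pi_j(i)$ and $\pi_{j-1}(i)$. Hence $\pi_j(i)=\pi_{j-1}(i)$, and this is the index of the only lane without a filler. So all $\pi_j$ coincide, and tester $j$ uses a vertex $x_{j,i,\pi_j(i)}$ with $(i,\pi_j(i))\in Z_j$.

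Conversely, given $\pi$, route the couriers according to $\pi$. Send $f_{j,i,\alpha}$ along lane $\alpha$ if $\alpha<\pi(i)$, and along lane $\alpha+1$ otherwise. Each tester then finds a free vertex. ⋄

**The construction of $G$.** For each $j$, identify the vertices $p_{j,\alpha}$ whose indices $\alpha$ agree modulo $g$. This gives a set $X_j$ of at most $g$ *hubs*. Let $G_0$ be the resulting undirected graph. A vertex of $G_0$ is *open* in turn $\tau$ if it has a preimage in layer $\tau$, and *closed* otherwise.

Two open turns of a hub differ by at least 3. Every other vertex is open once, and no two hubs are adjacent. Therefore, if $y$ is open in turn $\tau$ and its neighbor $y'$ is open in turn $\tau+1$, then their preimages in these two layers are joined by an arc. So the walks of $G_0$ that move in every turn and use only open vertices correspond exactly to the directed paths of $D$.

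To enforce the closed turns we use agents with no slack, a common device in hardness proofs for MAPF. A *track* at a vertex $y$ is a path $y^{-\ell}\cdots y^{\ell}$ with $y^0=y$ and all other vertices new. Attach a track at each $y\in V(G_0)$. For each turn $\tau\in\{0,\dots,\ell\}$ in which $y$ is closed, add a *blocker* with start $y^{-\tau}$ and target $y^{\ell-\tau}$.

Finally, add a vertex $z$ adjacent to all vertices created so far. Give it a track and a blocker for every turn. This is $G$. The main agents start at their sources and have their sinks as targets.

**The reduction.** Consider any schedule. The blockers of $z$ are at distance $\ell$ from their targets, so they move along their track in every turn and keep $z$ occupied. No other agent can use $z$. The same argument in $G-z$ then applies to all other blockers. Hence every vertex of $G_0$ holds a blocker whenever it is closed.

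Suppose a main agent is at $y\in V(G_0)$ in turn $\tau<\ell$. Then $y$ is open in turn $\tau$ and closed in turn $\tau+1$, when a blocker moves from $y^{-1}$ to $y$. The main agent cannot wait, and moving to $y^{-1}$ would be a swap. If it moves to $y^1$, it stays ahead of that blocker on a pendant path and never reaches its target. So it crosses an edge of $G_0$. The main agents therefore trace vertex-disjoint paths in $D$.

Conversely, disjoint paths in $D$, together with the forced motion of the blockers, give a motion without collisions. A swap of two main agents would need a vertex that is open in two consecutive turns. Blockers move in one direction and use no edge of $G_0$. So this motion is a schedule. The blockers of $z$ always occupy a path containing $z$, and all other agents are adjacent to $z$. Thus the occupied set is always connected.

**The treewidth.** Replace each private path of $G_0$ by an edge. For $0\le j\le m+1$, $i\in[q]$ and $\alpha\in[q-1]$, form a bag from the following objects, omitting those that do not exist:

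- the hubs in $X_{j-1}\cup X_j$;
- the sources and sinks of tester $j$ and of $f_{j,i,\alpha}$;
- the source of $a_{j,i}$ and the sink of $a_{j-1,i}$;
- the vertices $u_{j,i,\beta}$, $x_{j,i,\beta}$ and $v_{j-1,i,\beta}$ for $\beta\in\{\alpha,\alpha+1\}$.

In the lexicographic order of $(j,i,\alpha)$, these bags form a path-decomposition of width at most $2g+11$. Restoring the private paths and adding the tracks preserves this bound on the treewidth, and $z$ adds one. ∎

*Proof of Theorem 1.* Put $P=w\ell$. Choose $c_0\ge3200$ so large that the hypothesis implies $P\ge400^2$. Let $q$ be the largest power of 4 not exceeding $P/100$. Then $q>P/400\ge\sqrt P$, and so
$$\tfrac14q\log q\ge\frac{P\log P}{3200}\ge N.$$
Lemma 2 gives an equivalent instance of Permutation Hitting Set of order $q$.

If $w\le13$, then $\ell\ge100q/13\ge5q+6$, and Lemma 4 applies. If $w\ge14$, let $g=\lfloor(w-12)/2\rfloor\ge w/15$ and $K=\lfloor(\ell-1)/3\rfloor\ge\ell/6$. Then $gK\ge P/90\ge q$, and Lemma 5 applies. ∎

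### 3.4 Anonymous Agents

For anonymous agents the hardness has to come from the communication constraint. We let a single vertex check a different clause in every turn.

**Theorem 2.** *Given a CNF formula $\varphi$ with $N$ variables and integers $d\ge1$, $w\ge5$ and $\ell\ge2$ with $w\ell\ge36N$, one can construct, in time polynomial in $|\varphi|+d+w+\ell$, an equivalent instance of AMAPFCC with range $d$, makespan $\ell$ and treewidth at most $w$.*

*Proof.* Let $\varphi$ have $m$ clauses. Take copies $x_{j,1},\dots,x_{j,N}$ of its variables for $0\le j\le m$. For $j\in[m]$, *group* $j$ consists of the $2N$ clauses expressing $x_{j-1,i}=x_{j,i}$ for all $i$, and of the $j$-th clause of $\varphi$ written in the $j$-th copy. The groups can be satisfied together if and only if $\varphi$ is satisfiable. With $g=\lfloor(w-3)/2\rfloor\ge w/6$ we have $g(\ell-1)\ge w\ell/12\ge2N+1$.

**The construction of $G$.** For each $x_{j,i}$ create a *switch*. It consists of a start vertex holding one agent, a target vertex, and two internally disjoint paths of length $\ell$ between them, one for each literal of $x_{j,i}$. For a literal $y$ and $\tau\in[\ell-1]$, let $y[\tau]$ be the vertex of its path at distance $\tau$ from the start.

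Create $g$ *guards* for each group, and one further guard $z$ adjacent to all switch vertices. Every guard $\gamma$ has a track, with agents starting on $\gamma^{-\ell},\dots,\gamma^0$ and with the targets $\gamma^0,\dots,\gamma^\ell$.

To each pair $(\gamma,\tau)$, where $\gamma$ is a guard of group $j$ and $\tau\in[\ell-1]$, assign a clause of group $j$, so that every clause is used. For each literal $y$ of that clause, join $\gamma$ to $y[\tau]$ by a new path of length $d$, called an *antenna*. Also join $\gamma$ by antennas to the start and the target of the switch of $x_{j,1}$.

To bound the treewidth, remove the tracks, keeping the guards, and replace the antennas by edges. Each switch is a cycle and has a path-decomposition of width 2. For a switch of the $j$-th copy, add to its bags $z$ and the guards of groups $j$ and $j+1$, where these exist. Concatenating the decompositions in order of $j$ gives width at most $2g+3\le w$.

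**The reduction.** Consider a feasible schedule and a guard $\gamma$. The negative half of its track must lose $\ell$ agents, and the positive half must gain $\ell$. So in every turn one agent moves from $\gamma^{-1}$ to $\gamma$, and one moves from $\gamma$ to $\gamma^1$. No other edge at $\gamma$ is ever used.

After the guards are deleted, the component of a switch contains one agent and one target, at distance $\ell$. This agent must follow the path of one literal without waiting, and we declare that literal true. In turn $\tau\in[\ell-1]$, the occupied switch vertices are exactly the $y[\tau]$ with $y$ true. No internal vertex of an antenna is occupied.

Let $\gamma\ne z$. Some agent outside the track of $\gamma$ must be within distance $d$ of that track. All such vertices lie on antennas of $\gamma$, so the far end of one antenna is occupied. Hence the clause assigned to $(\gamma,\tau)$ contains a true literal. All groups are therefore satisfied.

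Conversely, given a satisfying assignment, send each switch agent along its true literal, and advance all track agents in every turn. The agents on a track always occupy a path containing its guard. The switch agents are adjacent to $z$, and every other guard always has an antenna whose far end is occupied. The schedule is feasible. ∎

### 3.5 Consequences

Taking $w=1$ in Theorem 1 and $w=5$ in Theorem 2, with $\ell$ linear in $N$, gives the following.

**Corollary 1.** *For every fixed $d\ge1$, MAPFCC is NP-hard on trees of maximum degree at most 9, and AMAPFCC is NP-hard on graphs of treewidth at most 5.*

A *trade-off* is a sequence $(w_j,\ell_j)_{j\ge1}$ of pairs of positive integers, computable in time polynomial in $j$, with $w_j\ell_j=\Theta(j)$. Examples are $(1,j+3)$, $(j,4)$ and $(\lceil\sqrt j\rceil+4,\lceil\sqrt j\rceil+4)$. Its *$j$-th class* consists of the instances of makespan $\ell_j$ and treewidth at most $w_j$.

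**Corollary 2.** *Fix $d\ge1$ and a trade-off, and assume $\mathsf{FPT}\ne\mathsf{W}[1]$.*

1. *If all $\ell_j\ge4$, no algorithm solves MAPFCC with range $d$ on the $j$-th class, for all $j$, in time $2^{o(j\log j)}n^{O(1)}$. The same holds for MAPF. For the trade-off $(1,j+3)$ it holds on trees of maximum degree at most 9.*
2. *If all $w_j\ge5$ and all $\ell_j\ge2$, no algorithm solves AMAPFCC with range $d$ on the $j$-th class, for all $j$, in time $2^{o(j)}n^{O(1)}$.*

*Proof.* Given $\varphi$ with $N$ variables, take the least $j$ for which Theorem 1, respectively Theorem 2, applies to $(w_j,\ell_j)$. This $j$ is a computable, nondecreasing and unbounded function of $N$. It satisfies $j\log j=O(N)$, respectively $j=O(N)$. The constructed instance has size polynomial in $|\varphi|$. The assumed algorithm would therefore decide $\varphi$ in time $2^{o(N)}|\varphi|^{O(1)}$, and Lemma 1 applies. ∎

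## 4 Matching Algorithms

We keep the time-expanded graph of [6] and their argument for bounding its treewidth, which builds on [9]. Courcelle's theorem is replaced by dynamic programming with representative sets. To do so, we express the communication constraints of all $\ell$ turns as a single connectivity condition.

**Theorem 3.** *On graphs of treewidth at most $w$, where $w\ge1$, MAPFCC can be solved in time $2^{O(w\ell\log(2w\ell d))}n^{O(1)}$, and AMAPFCC in time $2^{O(w\ell\log(2d))}n^{O(1)}$.*

*Proof.* We build a graph $X$. Its vertices are the *cells* $(v,\tau)$ for $v\in V$ and $0\le\tau\le\ell$, the *gates* $(e,\tau)$ for $e\in E$ and $\tau\in[\ell]$, and the *roots* $\rho_1,\dots,\rho_\ell$. The cells $(s_0(a),0)$ are *start cells*, and the cells $(t(a),\ell)$ are *target cells*. There are three kinds of edges.

- *Move arcs:* $(v,\tau-1)\to(v,\tau)$ for all $v$, and $(v,\tau-1)\to(e,\tau)\to(v,\tau)$ for $v\in e$. Much as in [17], the gates exclude swaps.
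- *Radio edges:* for $\tau\in[\ell]$, the edges $(u,\tau)(v,\tau)$ with $uv\in E$ and the edges from $\rho_\tau$ to all cells $(v,\tau)$. The edges of the path $\rho_1\cdots\rho_\ell$ are also radio edges.
- *Agent edges,* for MAPFCC only: $(s_0(a),0)(t(a),\ell)$ for each $a\in A$.

A *certificate* consists of a set $M$ of move arcs, a set $R$ of radio edges, and a label $\delta(x)\in\{0,\dots,d,\infty\}$ for each cell $x$ with $\tau\ge1$. The roots and the cells with finite labels are *active*. We require the following.

1. Each start cell has exactly one outgoing arc in $M$, and each target cell has exactly one incoming arc. Every other cell or gate has one arc of each kind in $M$, or none.
2. We have $\delta(x)=0$ exactly when an arc of $M$ enters $x$. If $0<\delta(x)<\infty$, then a radio edge joins $x$ to a cell labeled $\delta(x)-1$.
3. The set $R$ consists of the path on the roots, all radio edges $xy$ between cells with $\delta(x)+\delta(y)<d$, and exactly one edge from each root to an active cell.
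4. The set $R$ connects all active vertices.
5. No component of the graph formed by $M$ and the agent edges contains two agent edges.

**Claim 2.** *A feasible schedule exists if and only if a certificate exists.*

*Proof of the claim.* Condition (1) says that $M$ forms vertex-disjoint paths from the start cells to the target cells. Such paths describe exactly the anonymous schedules. For MAPFCC, the agent edges close these paths into cycles, and (5) holds exactly when each agent reaches its own target. Given (3), condition (4) says that the active cells of each turn are connected by the edges of $R$ among them.

Suppose $W=s_\tau(A)$ is $d$-connected. Label $(v,\tau)$ by the distance from $v$ to $W$ if this is at most $d/2$, and by $\infty$ otherwise. Then (2) holds. An active cell with label $p>0$ has an edge of $R$ to a cell with label $p-1$, since $2p-1<d$. On a path of length at most $d$ between two vertices of $W$, all cells are active and consecutive labels sum to less than $d$. So the active cells of turn $\tau$ are connected.

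Conversely, by (2), each active cell $x$ of turn $\tau$ has an occupied vertex $\omega(x)$ within distance $\delta(x)$. If $xy\in R$ joins two cells, then $\omega(x)$ and $\omega(y)$ are at distance at most $\delta(x)+1+\delta(y)\le d$. The map $\omega$ is onto $s_\tau(A)$, so this set is $d$-connected. ⋄

**Claim 3.** *For a yes-instance, the treewidth of $X$ is less than $2(\ell+1)(w+2)$.*

*Proof of the claim.* In a tree-decomposition of $G$, replace each vertex by its cells, and add all roots to every bag. For each gate, take a bag containing its neighbors and attach to it a copy that also contains the gate. This covers all edges except the agent edges, with bags of size at most $(\ell+1)(w+2)$.

Now fix a certificate, and add the start cell of each path of $M$ to every bag that meets this path. These bags form a subtree, and the agent edges are now covered. The paths are disjoint, so bag sizes at most double. ⋄

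**The algorithm.** Use (K) to approximate the treewidth of $G$, and then apply (K) to $X$ with the bound of Claim 3. If this fails, reject. Otherwise we obtain a nice tree-decomposition of $X$ with bags of size at most $B=O(w\ell)$. We add $\rho_1$ to every bag, so that the top bag and the leaf bags equal $\{\rho_1\}$. Let $X_\nu$ consist of the vertices and edges introduced at or below the node $\nu$.

A *partial certificate* at $\nu$ is a choice of $M$, $R$ and $\delta$ on $X_\nu$ such that:

- the requirements on individual edges, the upper bounds on degrees, and condition (5) hold in $X_\nu$;
- conditions (1)–(3) hold in full at every forgotten vertex; and
- $R$ connects every active forgotten vertex to the bag.

Its *signature* records the following for the vertices of the bag: their labels, their in-degrees and out-degrees in $M$, whether the neighbor required by (2) has been seen, and, for roots, the number of edges of $R$ to cells. For MAPFCC it also records the partition of the bag by the components in (5), marking those that contain an agent edge. There are $(2d)^{O(B)}$ signatures for AMAPFCC and $(2dB)^{O(B)}$ for MAPFCC. The *radio partition* is the partition of the active bag vertices by the components of $R$.

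Fix the choices outside $X_\nu$. Whether conditions (1)–(3) and (5) hold then depends only on the signature. Condition (4) holds exactly when the outside edges of $R$ connect every active outside vertex to the bag, and the partition they induce on the active bag vertices joins with the radio partition to a single block.

Process the nodes bottom-up. At each node, form all partial certificates that extend one stored at its child. At a join node, form all that combine one from each child with equal labels on the bag. At a leaf, take the empty choice. Then, for each signature, apply (R) to the radio partitions and store at most $2^B$ partial certificates.

We show by induction that, in any certificate, the part on $X_\nu$ can be replaced by a stored partial certificate with the same signature so that the result is still a certificate. First make this replacement at each child in turn. The resulting part on $X_\nu$ is among those formed at $\nu$, and it has the original signature. By (R) and the description of condition (4) above, one of the stored partial certificates with that signature can take its place.

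Hence a certificate exists if and only if one is stored at the top node. The work at each node is polynomial in $n$, $2^B$ and the number of signatures, which gives the stated bounds. ∎

Omitting $\delta$, $R$ and conditions (2)–(4) solves MAPF in time $2^{O(w\ell\log(2w\ell))}n^{O(1)}$.

## 5 Conclusion

Assume $\mathsf{FPT}\ne\mathsf{W}[1]$ and fix the communication range. Then the best exponent in the treewidth algorithm of Fioravantes et al. is of order $w\ell\log(w\ell)$, along every trade-off with $\ell\ge4$. This limit applies to any implementation, including one based on a generic MSO solver, and it is already reached on trees of bounded degree. For $w\ge5$ and $\ell\ge4$, anonymity saves exactly the logarithmic factor. The remaining exponent $w\ell$ is due entirely to communication, since anonymous MAPF is polynomial without it.

Our lower bounds do not cover labeled agents with makespan at most 3, or anonymous agents on graphs of treewidth at most 4. The most natural of these cases is AMAPFCC on trees, whose complexity we leave open.

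## References

1. H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243, 2015.
2. B. Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Information and Computation* 85(1), 1990.
3. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms.* Springer, 2015.
4. S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck and C. Scheffer. Connected coordinated motion planning with bounded stretch. *Autonomous Agents and Multi-Agent Systems* 37(2), 2023.
5. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos and M. Opler. Exact algorithms and lowerbounds for multiagent path finding: Power of treelike topology. *AAAI*, 2024.
6. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos and M. Opler. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. *Journal of Artificial Intelligence Research* 85, Article 36, 2026. arXiv:2412.08556.
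7. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler and T. A. Vu. Solving multiagent path finding on highly centralized networks. *AAAI*, 2025.
8. J. Flum and M. Grohe. *Parameterized Complexity Theory.* Springer, 2006.
9. R. Ganian, S. Ordyniak and M. S. Ramanujan. On structural parameterizations of the edge disjoint paths problem. *Algorithmica* 83(6), 2021.
10. T. Geft. Hardness of multi-agent path finding on trees: A unified approach. *ESA*, 2026. arXiv:2606.06686.
11. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.
12. D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47(3), 2018.
13. H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.
14. OpenAI. The Exponential Time Hypothesis is false. Preprint, 2026, as cited in [15].
15. T. Suzuki and K. Okumura. Even loose proximity constraints make makespan-optimal unlabeled multi-agent pathfinding hard. arXiv:2611.21277, 2026.
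16. D. Tateo, J. Banfi, A. Riva, F. Amigoni and A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. *AAAI*, 2018.
17. J. Yu and S. M. LaValle. Multi-agent path planning and network flow. *WAFR*, 2012.
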